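\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=27mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tth}{\tilde\theta}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Locally Optimal Markov-Dubins Paths\\ via Occupation Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\sf Dubins' theorem restricts the form of a shortest planar path of bounded curvature between two oriented points, and the maximum principle yields a larger family of stationary paths. We determine exactly which planar paths are locally shortest in the $C^1$ topology, and which are strictly so. The conditions are necessary and sufficient, involve only the order of the arcs and segments and the angles of the arcs, and cover abnormal paths and paths with any number of loops. Every strict local minimizer is shown to be the unique minimizer in an explicit neighbourhood. The same classification holds for positive $C^1$ left and right curvature bounds that depend on the heading, and for every positive $C^2$ directional cost $c$ with $c+c''>0$. We also correct a stationarity theorem of Kaya for paths made of three arcs. For circle--segment--circle paths in three-dimensional space, with the usual length, a constant curvature bound and arcs shorter than a full turn, we reduce local optimality to the sign of an explicit $2\times2$ matrix. This test leaves undecided only the case of a singular positive semidefinite matrix.}
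\end{abstract}

\begin{verse}
{\bf Key words.} {\sf Markov-Dubins path, Bounded curvature, Local optimality, Occupation measure, Singular control, Second variation.}
\end{verse}
\begin{verse}
{\bf AMS subject classifications.} {\sf Primary 49K15\ \ Secondary 49K30, 53A04}
\end{verse}

\section{Introduction}

Markov~\cite{Markov} asked for the shortest planar curve of bounded curvature that joins two given points in given directions. Write $C$ for an arc of maximal curvature and $S$ for a straight segment. Dubins~\cite{Dubins} proved that a shortest curve has type $CSC$ or $CCC$, possibly with some pieces missing, and that the middle arc of a shortest $CCC$ curve turns through more than $\pi$. Proofs by optimal control were given in~\cite{BCL,SusTan,Kaya}, and a geometric proof in~\cite{AKR}. Further necessary conditions on a shortest $CCC$ curve are known; for example, its end arcs are no longer than its middle arc~\cite{Bui}.

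Kaya~\cite{Kaya} looked beyond the shortest curve, since an iterative solver may stop at a different one. Theorem~2 of~\cite{Kaya} asserts that all feasible curves of Dubins' types are stationary, that is, they satisfy the maximum principle. The concluding section of~\cite{Kaya} raises the question of which of them are locally optimal, and records one known case, a $CS$ curve studied in~\cite{ABDL}. It also proposes an extension to three dimensions.

General second-order tests exist for bang--bang extremals~\cite{ASZ,MauOsm}, bang--singular--bang extremals~\cite{PogSte} and piecewise regular extremals~\cite{AgrMot}. The local optimality of nondegenerate planar $CSC$ and $CCC$ curves, in an unspecified neighbourhood, is within the scope of such tests. Their regularity hypotheses fail when the switching function vanishes inside an arc, or has a double zero between two arcs, and both situations occur here. In another direction, Ayala~\cite{Ayala} studied the shortest curves in each homotopy class. We know of no earlier necessary and sufficient condition for local optimality that applies to every planar curve of bounded curvature.

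Our main result, Theorem~\ref{main}, is such a condition. Let $C_\alpha$ denote an arc that turns through the angle $\alpha$. A planar path is locally optimal if and only if it has one of three forms:
\begin{itemize}
\item[(a)] finitely many arcs and segments alternate, and each arc lying between two segments makes a whole number of turns;
\item[(b)] $C_\alpha C_\gamma$, with $\alpha,\gamma\le2\pi$;
\item[(c)] $C_\alpha C_\beta C_\gamma$, with $\pi<\beta\le2\pi$ and $\alpha,\gamma<\beta$.
\end{itemize}
The theorem also identifies the strict local minimizers and gives an explicit radius of optimality for each. Thus global optimality in Dubins' theorem is weakened to local optimality, and the implication becomes an equivalence. We describe the stationary paths as well (Theorem~\ref{stationary}). This shows that the $CCC$ case of~\cite[Theorem~2]{Kaya} needs additional hypotheses.

We prove these results for smooth heading-dependent curvature bounds and smooth strongly convex directional costs. Globally optimal paths for models of this kind were studied in~\cite{Chang,DolMag,BakTsi}. The set of local minimizers turns out not to depend on the cost.

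The planar proofs use no second variation. Cost and displacement are both linear in the measure that records how long a path keeps each heading. We bound this measure from below and apply a calibration argument, in which the multiplier is usually chosen from the extreme headings of the \emph{competing} path. The range of the heading, the order in which its extremes are attained, and the grafting of segments into a curve were used for topological purposes by Saldanha and Z\"uhlke~\cite{SalZuh}.

In space, Sussmann~\cite{Sussmann} showed that a shortest path is a helicoidal arc or has one of Dubins' types. As many as seven $CSC$ paths have been found for the same boundary data~\cite{Baez}; see also~\cite{Xu}. Theorem~\ref{space} decides the local optimality of a spatial $CSC$ path whose arcs are shorter than a full turn, except when an explicit matrix is singular and positive semidefinite.

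Section~2 sets up the problem. Sections~3 and~4 classify the stationary and the locally optimal planar paths. Section~5 treats $CSC$ paths in space, Section~6 gives examples, and Section~7 lists what remains open.

\section{Markov-Dubins Problem}

Let $e(\theta):=(\cos\theta,\sin\theta)$. Throughout Sections~2--4, the functions $c\in C^2(\R)$ and $a_+,a_-\in C^1(\R)$ are positive and $2\pi$-periodic, and
\[
c+c''>0\,.
\]
We describe a unit-speed curve $z$ by its \emph{heading} $\theta$, so that $\dot z=e(\theta)$. A \emph{path} is a Lipschitz function $\theta:[0,t_f]\to\R$, with $t_f>0$, such that $-a_-(\theta)\le\dot\theta\le a_+(\theta)$ almost everywhere. Given $p\in\R^2$ and two directions, the problem is to find a path, with $t_f$ free, that solves
\[
\mbox{(P)}\left\{\begin{array}{rl}
\min & \displaystyle J(\theta):=\int_0^{t_f}c(\theta(t))\,dt\\[3mm]
\mbox{s.t.} & \displaystyle\int_0^{t_f}e(\theta(t))\,dt=p\,,\quad \theta(0)=\theta_0\,,\quad\theta(t_f)\equiv\theta_f \pmod{2\pi}\,.
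\end{array}\right.
\]
The \emph{classical case} is $c\equiv1$, $a_\pm\equiv a$. Minimum-time flight in a constant wind slower than the aircraft is another instance, with $\theta$ the direction of the ground track and $1/c$ the ground speed.

Extend each path to $t\ge t_f$ by its terminal value, and set
\begin{equation}\label{dist}
d(\theta,\tth):=|t_f-\tilde t_f|+\sup_{t\ge0}|\theta(t)-\tth(t)|\,.
\end{equation}
This metric gives the $C^1$ topology on the curves $z$. A feasible path $\theta$ is \emph{locally optimal} if $J(\tth)\ge J(\theta)$ for all feasible $\tth$ near $\theta$. It is \emph{strictly} so if, near $\theta$, equality holds only for $\tth=\theta$. A path determines its own boundary data, so these are properties of the path. Subpaths of a locally optimal path are locally optimal, because a small change of a subpath is a small change of the whole path.

A \emph{competitor} of $\theta$ is a path with the same displacement $p$ and the same \emph{real} initial and terminal headings, which we denote by $\theta_0$ and $\theta_f$. Every feasible path at distance less than $2\pi$ from $\theta$ is a competitor.

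A \emph{left arc} $L$ satisfies $\dot\theta=a_+(\theta)$, a \emph{right arc} $R$ satisfies $\dot\theta=-a_-(\theta)$, and a \emph{segment} $S$ satisfies $\dot\theta=0$. The letter $C$ stands for $L$ or $R$. A subscript gives the length of a segment or the \emph{angle} of an arc, which is the absolute change of $\theta$ along it. Unless stated otherwise, the pieces of a concatenation are maximal and have positive length. In particular, adjacent arcs turn in opposite senses. A piece is \emph{inner} if it is neither first nor last.

Rotation $\theta\mapsto\theta-\phi$, reflection $\theta\mapsto-\theta$ and reversal $t\mapsto t_f-t$ take (P) to problems of the same class. We use these symmetries freely.

\section{Stationary Paths}

\subsection{Weights}

A \emph{weight} is a function $w=\lambda_0c-\lambda\cdot e$ with $\lambda_0\ge0$, $\lambda\in\R^2$ and $(\lambda_0,\lambda)\ne0$. It is \emph{normal} if $\lambda_0=1$.

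\begin{lemma}[Signs of a Weight]\label{weights}
Every weight is of one of the following kinds.
\begin{itemize}
\item[(i)] It is positive everywhere.
\item[(ii)] It vanishes on $\phi+2\pi\Z$, for some $\phi$, and is positive elsewhere.
\item[(iii)] It has simple zeros $m,M$ with $\pi\le M-m<2\pi$, is positive on $(m,M)$, and is negative on $(M,m+2\pi)$.
\end{itemize}
For each $\phi$ there is a normal weight $w_\phi$ of kind (ii), and $w_\phi''(\phi)>0$. For each $m,M$ with $\pi\le M-m<2\pi$ there is a weight $w_{m,M}$ of kind (iii), which can be taken normal when $M-m>\pi$.
\end{lemma}

\begin{proof}
The simple closed curve $\Gamma=e/c$ surrounds the origin, and $\det(\Gamma',\Gamma'')=(c+c'')/c^3>0$. So it bounds a strictly convex region. We have $w/c=\lambda_0-\lambda\cdot\Gamma$. If $\lambda=0$, then (i) holds. Otherwise the line $\lambda\cdot x=\lambda_0$ misses $\Gamma$, is tangent to it, or crosses it transversally at two points. The half-plane $\lambda\cdot x\le\lambda_0$ contains the origin, so these cases give (i), (ii) and (iii). In the last case $M-m=\pi$ exactly when the line passes through the origin, that is, when $\lambda_0=0$.

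Conversely, the tangent at $\Gamma(\phi)$ gives $w_\phi$, and the secant through $\Gamma(m)$ and $\Gamma(M)$ gives $w_{m,M}$. Finally, $w_\phi''+w_\phi=c''+c>0$.
\end{proof}

We always take $w_{m,M}$ normal when $M-m>\pi$. In the classical case $w_\phi(\theta)=1-\cos(\theta-\phi)$.

\subsection{The maximum principle}

Write the curvature constraint as
\[
\dot\theta=\kappa(\theta,u):=u\,a_+(\theta)-(1-u)\,a_-(\theta)\,,\qquad u\in[0,1]\,.
\]
A path is \emph{stationary} if there are $\lambda_0\ge0$, $\lambda\in\R^2$ and a Lipschitz function $\lambda_3$, not all zero, such that with $w=\lambda_0c-\lambda\cdot e$ we have, almost everywhere,
\begin{align}
&\dot\lambda_3=-w'(\theta)-\lambda_3\,\kappa_\theta(\theta,u)\,,\label{adjoint}\\
&w(\theta)+\lambda_3\,\kappa(\theta,u)=w(\theta)+\min_{0\le v\le1}\lambda_3\,\kappa(\theta,v)=0\,.\label{minimum}
\end{align}
The Pontryagin maximum principle~\cite{PBGM} says that locally optimal paths are stationary. (Local optimality suffices, since needle variations and small changes of $t_f$ are small in the metric~\eqref{dist}.)

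By~\eqref{minimum}, the path is a left arc where $\lambda_3<0$ and a right arc where $\lambda_3>0$, and
\begin{equation}\label{wsign}
w(\theta(t))=\max\{-a_+(\theta(t))\,\lambda_3(t),\ a_-(\theta(t))\,\lambda_3(t)\}\quad\mbox{for all }t\,.
\end{equation}
Thus $w(\theta(t))\ge0$, with equality exactly at the zeros of $\lambda_3$. In particular $(\lambda_0,\lambda)\neq0$, so $w$ is a weight.

In the classical case the next theorem can be read off from the analysis of extremals in~\cite{SusTan}, or from the phase portraits in~\cite{Kaya}.

\begin{theorem}[Stationary Paths]\label{stationary}
A path is stationary for Problem~{\em(P)} if and only if it is a finite concatenation of arcs and segments that satisfies one of the following.
\begin{itemize}
\item[(A)] The angle of every inner arc is a multiple of $2\pi$.
\item[(B)] There are at least three arcs and no segments, the inner arcs have a common angle $\beta\in[\pi,2\pi)$, and the two end arcs have angles at most $\beta$.
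\end{itemize}
\end{theorem}

\begin{proof}
Let the path be stationary. If $w$ is of kind (i), then $\lambda_3$ has no zero and the path is a single arc.

Let $w$ be of kind (ii). Each component of $\{\lambda_3\ne0\}$ is traversed as an arc. A component bounded by two zeros of $\lambda_3$ joins consecutive zeros of $w$, so its angle is $2\pi$. Hence there are finitely many components. On each remaining interval $\theta$ lies in $\phi+2\pi\Z$ and is therefore constant. This gives (A).

Let $w$ be of kind (iii). By~\eqref{wsign}, $\theta$ stays in one interval $[m,M]$. If $\lambda_3(t_0)=0$, then $\theta(t_0)\in\{m,M\}$, and by~\eqref{adjoint} $\dot\lambda_3$ is close to $-w'(\theta(t_0))\ne0$ near $t_0$. So $\lambda_3$ has finitely many zeros. The path consists of arcs that reverse alternately at $m$ and $M$. This gives (B), or (A) if there are at most two arcs.

Conversely, under (A) all junctions have the same heading $\phi$ modulo $2\pi$; for a single piece put $\phi=\theta_0$. Take $w=w_\phi$. Under (B) take $w=w_{m,M}$, where $m<M$ are the two junction headings. In both cases $w(\theta(t))\ge0$, with equality at junctions and on segments. Set $\lambda_3=-w(\theta)/\dot\theta$ on arcs and $\lambda_3=0$ on segments. This function is Lipschitz and satisfies \eqref{adjoint} and~\eqref{minimum}.
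\end{proof}

\begin{remark}\label{correction}
A path $C_\alpha C_\beta C_\gamma$ with $\beta<2\pi$ is stationary only when $\beta\ge\pi$ and $\alpha,\gamma\le\beta$. These conditions have to be added to~\cite[Theorem~2]{Kaya}. The proof there uses the inequality $\beta>\pi$, which holds for shortest paths but not for all feasible ones, and it also needs $w\ge0$ along the end arcs. Example~1 below exhibits two feasible $CCC$ paths that are not stationary.
\end{remark}

\section{Locally Optimal Paths}

\subsection{Occupation measures}

The \emph{occupation measure} $\nu$ of a path $\theta$ is the measure on $\R$ defined by $\int g\,d\nu=\int_0^{t_f}g(\theta(t))\,dt$. If $\tth$ is a competitor with occupation measure $\tilde\nu$, then $\int e\,d(\tilde\nu-\nu)=0$. Hence
\begin{equation}\label{key}
J(\tth)-J(\theta)=\int w\,d(\tilde\nu-\nu)\qquad\mbox{for \emph{every} normal weight }w\,.
\end{equation}
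We identify an absolutely continuous measure with its density, and write $\delta_h$ for the unit mass at $h$. The arc from heading $x$ to heading $y$ has occupation measure
\[
\mu[x,y]:=\begin{cases}\one_{[x,y]}/a_+\,,&x\le y\,,\\ \one_{[y,x]}/a_-\,,&x>y\,.\end{cases}
\]
Put $\mu[h_0,\dots,h_k]:=\sum_{j=1}^k\mu[h_{j-1},h_j]$ and $r:=1/a_++1/a_-$. Crossing an interval $I$ by arcs, once in each direction, contributes $r\one_I$. A path \emph{visits} $(h_0,\dots,h_k)$ if $\theta(t_j)=h_j$ for some times $0=t_0\le\dots\le t_k=t_f$.

\begin{lemma}[Excess Measure]\label{excess}
If a path visits $(h_0,\dots,h_k)$, then $\sigma:=\nu-\mu[h_0,\dots,h_k]$ is a nonnegative measure carried by the range of $\theta$. If $\sigma$ is carried by a closed discrete set $Z$, possibly empty, then the path consists of the arcs $h_0\to h_1\to\dots\to h_k$, with segments inserted only at headings in $Z$.
\end{lemma}

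\begin{proof}
It suffices to treat $k=1$ and, by reflection, $h_0\le h_1$. For continuous $g\ge0$, a change of variables gives
\[
\int g\,d\sigma=\int_0^{t_f}g(\theta)\Bigl(1-\frac{\dot\theta}{a_+(\theta)}\Bigr)dt\ge0\,.
\]
So $0\le\sigma\le\nu$. If $\sigma$ is carried by $Z$, choose $g$ with zero set $Z$. Then $\dot\theta=a_+(\theta)$ almost everywhere on $\{\theta\notin Z\}$. On $\{\theta\in Z\}$ we have $\dot\theta=0$ almost everywhere, since $Z$ is countable. Thus $\theta$ is nondecreasing and has the stated form.
\end{proof}

\subsection{Comparison with competitors}

\begin{lemma}[Type $CSC$]\label{CSC}
Let $\theta$ be a path $C_\alpha S_\ell C_\gamma$ with $0\le\alpha,\gamma<2\pi$ and $\ell\ge0$, where pieces of length zero are allowed. Let $\phi$ be the heading of the segment, and let $\tth\ne\theta$ be a competitor. Then $J(\tth)>J(\theta)$ in each of the following cases.
\begin{itemize}
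\item[(i)] $\tth$ takes the value $\phi$. This always holds for the types $LSL$ and $RSR$.
\item[(ii)] The type is $LSR$, $\min\tth\ge\phi-2\pi$ and $\max\tth>\phi-\pi$.
\end{itemize}
\end{lemma}

\begin{proof}
Take $\phi=0$, so that $\nu=\mu[\theta_0,0,\theta_f]+\ell\delta_0$.

(i) The competitor visits $(\theta_0,0,\theta_f)$. With $\sigma$ its excess measure, \eqref{key} gives
\begin{equation}\label{touch}
J(\tth)-J(\theta)=\int w_0\,d\sigma\ge0\,.
\end{equation}
If equality holds, then $\sigma$ is carried by $2\pi\Z$. The two arcs meet $2\pi\Z$ only at $0$. By Lemma~\ref{excess}, $\tth$ consists of these arcs and a segment with heading $0$. The displacement forces this segment to have length $\ell$, so $\tth=\theta$.

(ii) By (i) we may assume that $\max\tth=-\eta$ with $0<\eta<\pi$. Then $\tth$ visits $(\theta_0,-\eta,\theta_f)$, and
\[
\tilde\nu-\nu=\sigma-r\one_{[-\eta,0]}-\ell\delta_0\,,
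\]
with $\sigma\ge0$ carried by $[-2\pi,-\eta]$. The normal weight $w_{-2\pi,-\eta}$ is nonnegative on that interval, negative on $(-\eta,0)$, and zero at $0$. With this weight the right-hand side of~\eqref{key} is positive.
\end{proof}

\begin{lemma}[Type $CC$]\label{CC}
A path $C_\alpha C_\gamma$ with $\alpha,\gamma\le2\pi$ is locally optimal.
\end{lemma}

\begin{proof}
Let the type be $LR$, with junction heading $0$, so that $\theta_0,\theta_f\in[-2\pi,0)$. Let $\tth$ be a competitor at distance less than $\pi$. If it takes the value $0$, then \eqref{touch} applies. Otherwise $\max\tth=-\eta$ with $0<\eta<\pi$.

Define $\zeta\ge0$ by $-2\pi-\zeta=\min\{-2\pi,\min\tth\}$. The competitor visits $(\theta_0,-\eta,\theta_f)$. If $\zeta>0$, it also visits this list with $-2\pi-\zeta$ inserted before or after $-\eta$. The insertion adds $r\one_{[-2\pi-\zeta,\theta_0]}$ or $r\one_{[-2\pi-\zeta,\theta_f]}$ to the measure of the list. In all cases,
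\[
\tilde\nu-\nu=\sigma+r\one_{[-2\pi-\zeta,-2\pi]}-r\one_{[-\eta,0]}
\]
for some $\sigma\ge0$ carried by $[-2\pi-\zeta,-\eta]$. If $\zeta\ge\eta$, then \eqref{key} with $w=c$ gives $J(\tth)\ge J(\theta)$, by periodicity. If $\zeta<\eta$, the weight $w=w_{-2\pi-\zeta,-\eta}$ is normal, and
\[
J(\tth)-J(\theta)\ge-\int_{-\eta}^{-\zeta}w\,r\,d\theta>0\,.\qedhere
\]
\end{proof}

\begin{lemma}[Type $CCC$]\label{CCC}
Let $\theta$ be a path $L_\alpha R_\beta L_\gamma$ with $\pi<\beta\le2\pi$ and $\alpha,\gamma<\beta$. Suppose that a competitor $\tth$ attains its maximum $\tilde M$ at some time and its minimum $\tilde m$ at a later time, and that $\tilde M-\tilde m>\pi$. Then $J(\tth)\ge J(\theta)$. If $\beta<2\pi$, equality holds only for $\tth=\theta$. The hypotheses on the competitor hold whenever
\begin{equation}\label{radius}
d(\theta,\tth)<\varepsilon:=\tfrac12\min\{\beta-\pi,\ \beta-\alpha,\ \beta-\gamma\}\,.
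\end{equation}
\end{lemma}

\begin{proof}
Let $M$ and $m=M-\beta$ be the junction headings. For every continuous $g$,
\[
\int g\,d\mu[\theta_0,M,m,\theta_f]=\int_{\theta_0}^{\theta_f}\frac{g}{a_+}\,d\theta+\int_m^Mg\,r\,d\theta\,,
\]
and the same formula holds with $\tilde M,\tilde m$ in place of $M,m$. Since $\tth$ visits $(\theta_0,\tilde M,\tilde m,\theta_f)$,
\begin{equation}\label{CCCdiff}
\tilde\nu-\nu=\sigma+r\one_{[\tilde m,\tilde M]}-r\one_{[m,M]}\,,
\end{equation}
with $\sigma\ge0$ carried by $[\tilde m,\tilde M]$.

If $\tilde M-\tilde m\ge2\pi$, then \eqref{key} with $w=c$ gives $J(\tth)\ge J(\theta)$, strictly when $\beta<2\pi$.

Otherwise take the normal weight $w=w_{\tilde m,\tilde M}$. Then $\int w\,d\sigma\ge0$. Since $[m,M]$ covers at most one period,
\[
\int_m^Mw\,r\,d\theta\le\int_0^{2\pi}\max\{w,0\}\,r\,d\theta=\int_{\tilde m}^{\tilde M}w\,r\,d\theta\,.
\]
Hence $J(\tth)\ge J(\theta)$. Suppose that equality holds. Then $[m,M]$ is a translate of $[\tilde m,\tilde M]$ by a multiple of $2\pi$. Both intervals contain $\theta_0$ and are shorter than $2\pi$, so they coincide. Moreover $\sigma$ is carried by $\{m,M\}$, and $\int e\,d\sigma=0$ by~\eqref{CCCdiff}. The vectors $e(m)$ and $e(M)$ are independent, so $\sigma=0$. Lemma~\ref{excess} gives $\tth=\theta$.

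Finally, assume~\eqref{radius}. Then $\tilde M-\tilde m>\beta-2\varepsilon\ge\pi$. If $\tth(t')=\tilde M$ and $\tth(t'')=\tilde m$, then
\[
\theta(t')>M-2\varepsilon\ge m+2\varepsilon>\theta(t'')\,,
\]
because $4\varepsilon\le2(\beta-\pi)\le\beta$. On the last arc and after it, $\theta\le m+\gamma\le M-2\varepsilon$, so $t'$ precedes that arc. Likewise $t''$ follows the first arc. If $t''\le t'$, both times would lie on the middle arc, where $\theta$ decreases, contradicting $\theta(t')>\theta(t'')$. Hence $t'<t''$.
\end{proof}

\begin{lemma}[Alternating Arcs and Segments]\label{alternating}
A path that satisfies {\em(A)}, contains a segment, and has no two adjacent arcs is locally optimal.
\end{lemma}

\begin{proof}
After a rotation, the segments have headings $h_1,\dots,h_k\in2\pi\Z$. The measure $\nu$ is the sum of $\mu:=\mu[\theta_0,h_1,\dots,h_k,\theta_f]$ and point masses at zeros of $w_0$. Let $I_j$ be the closed middle half of the time interval of the $j$th segment, and let $\ell_*$ be the least of the lengths $|I_j|$. Choose $C_1,C_2>0$ with $C_1x^2\le w_0(x)\le C_2x^2$ for small $|x|$.

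Let $\tth$ be a competitor at distance less than $\varepsilon$. For small $\varepsilon$, every $I_j$ lies in $[0,\tilde t_f]$. Let $\tilde h_j$ be the value of $\tth$ on $I_j$ nearest to $h_j$. Put $\eta:=\max_j|\tilde h_j-h_j|<\varepsilon$, and let the maximum be attained at $j=i$. By Lemma~\ref{excess},
\[
\tilde\nu=\tilde\mu+\sigma\,,\qquad\tilde\mu:=\mu[\theta_0,\tilde h_1,\dots,\tilde h_k,\theta_f]\,,\qquad\sigma\ge0\,.
\]
The densities of $\mu$ and $\tilde\mu$ are at most $D:=(k+1)\max r$. They agree except within distance $\eta$ of the points $h_j$. Therefore
\[
\Bigl|\int w_0\,d(\tilde\mu-\mu)\Bigr|\le2kDC_2\,\eta^3\,.
\]
Throughout $I_i$ the competitor stays in $E:=\{x:\eta\le|x-h_i|\le\varepsilon\}$. So $\sigma(E)\ge\ell_*-2D\varepsilon\ge\ell_*/2$ for small $\varepsilon$. Now \eqref{key} yields
\[
J(\tth)-J(\theta)\ge\tfrac12C_1\ell_*\,\eta^2-2kDC_2\,\eta^3\,,
\]
which is nonnegative once $\varepsilon$ is small enough.
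\end{proof}

\subsection{Perturbations that lower the cost}

We use two operations. To \emph{trim} an $LR$ junction at heading $M$ by $\eta$ is to switch at $M-\eta$ instead. This subtracts $r\one_{[M-\eta,M]}$ from $\nu$. Trimming an $RL$ junction at $m$ subtracts $r\one_{[m,m+\eta]}$. To \emph{graft} is to insert a segment of length $s$ at a point with heading $h$. This adds $s\delta_h$. Both operations preserve the curvature bounds and the end headings, and they move the path by $O(\eta+s)$ in the metric~\eqref{dist}.

\begin{lemma}[Non-optimal Paths]\label{cuts}
The following paths and their reversals are not locally optimal:
\begin{itemize}
\item[(i)] $C_\alpha C_\gamma$ with $\alpha>2\pi$;
\item[(ii)] $C_\alpha C_\beta C_\gamma$ with $\alpha\ge\beta$;
\item[(iii)] $C_\alpha C_\pi C_\gamma$;
\item[(iv)] a path that satisfies {\em(A)} and contains both a segment and two adjacent arcs.
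\end{itemize}
\end{lemma}

\begin{proof}
Suppose that trimming removes $r\one_I$, and that the lost displacement is $\int_Ir\,e\,d\theta=s\,e(h)$ with $s>0$. If the trimmed path has a point with heading $h$ modulo $2\pi$, graft a segment of length $s$ there. The result is a competitor, and \eqref{key} gives
\begin{equation}\label{gain}
J(\tth)-J(\theta)=-\int_Iw_h\,r\,d\theta<0\,.
\end{equation}
Note that $s=O(|I|)$, and that $h$ can be taken in $I$ when $I$ is an interval shorter than $\pi$. In (i)--(iii) let the first arc be a left arc, ending at heading $M$.

(i) Trim by a small $\eta<\alpha-2\pi$. Then $h\in[M-\eta,M]$, and the first arc still passes through $h-2\pi$. So \eqref{gain} applies.

(ii) Trim the second junction, which has heading $m=M-\beta$. Then $h\in[m,m+\eta]$. The first arc covers $[m,M]$, so \eqref{gain} applies.

(iii) Rotate so that the junction headings are $\pm\pi/2$. Trim both, so that
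\[
I=[\pi/2-\eta_1,\pi/2]\cup[-\pi/2,-\pi/2+\eta_2]\,.
\]
By continuity there are arbitrarily small $\eta_1,\eta_2>0$ with $\int_Ir\sin\theta\,d\theta=0$. The lost displacement is then a positive multiple of $e(0)$. The middle arc passes through heading $0$, so \eqref{gain} applies.

(iv) Rotate so that all junctions and segments have headings in $2\pi\Z$. Trim a junction between two arcs by $\eta$. This lowers $\int w_0\,d\nu$ by at least $C_3\eta^3$, with $C_3>0$. The lost displacement $V=(V_1,V_2)$ satisfies $V_1=O(\eta)$ and $V_2=O(\eta^2)$.

Take a segment, of length $\ell$ and heading $h$, and replace it by $t\mapsto h+b\sin(\pi t/s)$, $0\le t\le s$. The new piece obeys the curvature bounds for $(s,b)$ near $(\ell,0)$. Its displacement is
\[
s\int_0^1e(b\sin\pi x)\,dx\,,
\]
whose Jacobian at $(s,b)=(\ell,0)$ is $\operatorname{diag}(1,2\ell/\pi)$. By the inverse function theorem this displacement equals $\ell e(0)+V$ for some $(s,b)=(\ell,0)+O(\eta)$. The second component then shows that $b=O(\eta^2)$. So the new piece adds only $O(b^2)=O(\eta^4)$ to $\int w_0\,d\nu$. By~\eqref{key}, the resulting competitor is cheaper for all small $\eta$.
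\end{proof}

In the classical case, (iii) and the non-optimality of stationary $CCCC$ paths were obtained by other perturbations in~\cite{Kaya}; see also~\cite{Dubins,AKR}.

\subsection{The classification}

\begin{theorem}[Locally Optimal Paths]\label{main}
Let $c\in C^2$ and $a_\pm\in C^1$ be positive and $2\pi$-periodic, with $c+c''>0$. A path is locally optimal for Problem~{\em(P)} if and only if it is one of the following:
\begin{itemize}
\item[(a)] a finite concatenation of arcs and segments in which no two arcs are adjacent and the angle of every inner arc is a multiple of $2\pi$;
\item[(b)] $C_\alpha C_\gamma$ with $\alpha,\gamma\le2\pi$;
\item[(c)] $C_\alpha C_\beta C_\gamma$ with $\pi<\beta\le2\pi$ and $\alpha,\gamma<\beta$.
\end{itemize}
Such a path is strictly locally optimal if and only if it is a single arc or all its arcs have angles less than $2\pi$. It is then the unique minimizer among the feasible paths at distance less than
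\[
\begin{array}{ll}
2\pi & \mbox{for a single arc,}\\[1mm]
\min\{\pi,\ 2\pi-\alpha,\ 2\pi-\gamma\} & \mbox{for $C_\alpha S_\ell C_\gamma$ with $0\le\alpha,\gamma<2\pi$ and $\ell\ge0$,}\\[1mm]
\frac12\min\{\beta-\pi,\ \beta-\alpha,\ \beta-\gamma\} & \mbox{for $C_\alpha C_\beta C_\gamma$.}
\end{array}
\]
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $\theta$ be a single arc. Every competitor visits $(\theta_0,\theta_f)$, so $J(\tth)-J(\theta)=\int c\,d\sigma$. By Lemma~\ref{excess} this is positive unless $\tth=\theta$. Every other path in (a) contains a segment and is covered by Lemma~\ref{alternating}. Lemmas~\ref{CC} and~\ref{CCC} cover (b) and (c).

\emph{Necessity.} A locally optimal path satisfies (A) or (B) of Theorem~\ref{stationary}, and none of its subpaths is listed in Lemma~\ref{cuts}. If it contains a segment, then (A) holds, and Lemma~\ref{cuts}(iv) gives (a). A single arc also belongs to (a).

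Suppose that the path consists of two or more arcs. By Lemma~\ref{cuts}(i) all angles are at most $2\pi$, which gives (b) when there are two arcs. If there are more, then by (A) or (B) the inner arcs have a common angle $\beta\in[\pi,2\pi]$. Lemma~\ref{cuts}(iii) excludes $\beta=\pi$. By Lemma~\ref{cuts}(ii), both neighbours of an inner arc have angles less than $\beta$, so they are end arcs. This gives (c).

\emph{Strictness.} Single arcs were treated above. If all angles are less than $2\pi$, a path in (a) or (b) has the form considered in Lemma~\ref{CSC}. That lemma, with its reflection for the type $RSL$, gives uniqueness within the stated radius. Lemma~\ref{CCC} does the same for (c).

In the remaining cases there are distinct nearby competitors of equal cost. In (a), an arc of angle at least $2\pi$ is adjacent to a segment. Remove a short piece of the segment and graft it into the arc one full turn away. In (b), replace $L_{2\pi}R_\gamma$ by $R_\eta L_{2\pi}R_{\gamma-\eta}$. In (c), replace $L_\alpha R_{2\pi}L_\gamma$ by $L_{\alpha+\eta}R_{2\pi}L_{\gamma-\eta}$. The other configurations are symmetric to these. Each change preserves the end headings and the image of $\nu$ on $\R/2\pi\Z$, hence also the displacement and the cost.
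\end{proof}

\begin{corollary}[Independence of the Cost]
For fixed $a_\pm$, the sets of stationary, locally optimal and strictly locally optimal paths are the same for all costs $c$ that satisfy the hypotheses of Theorem~\ref{main}.
\end{corollary}

\begin{proof}
The conditions in Theorems~\ref{stationary} and~\ref{main} do not involve $c$.
\end{proof}

In the classical case a full turn is a closed circle, and deleting it shortens any path that properly contains it. So Theorem~\ref{main} contains Dubins' description of shortest paths. It also gives a sharp count.

\begin{corollary}[Local Minimizers without Full Turns]
In the classical case, for any boundary data, at most six locally optimal paths have all their angles less than $2\pi$. For some data there are exactly six.
\end{corollary}

\begin{proof}
Scale so that $a=1$. Allowing pieces of length zero in the first four types, each such path has type $LSL$, $RSR$, $LSR$, $RSL$, $LRL$ or $RLR$. For a given type, the boundary data fix the vector from the centre of the first circle to the centre of the last. For $LSL$, $LSR$ and $LRL$ this vector equals, respectively,
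\[
\ell\,e(\phi)\,,\qquad\ell\,e(\phi)-2e(\phi+\pi/2)\,,\qquad4\sin(\beta/2)\,e\bigl((m+M)/2\bigr)\,.
\]
It determines $\ell\ge0$, or $\beta\in(\pi,2\pi)$, and the junction headings modulo $2\pi$, and therefore the path. The exception is $LSL$ with $\ell=0$, where the path is a single arc and is again unique. The other three types follow by reflection.

The paths $L_{5\pi/6}R_{5\pi/3}L_{5\pi/6}$ and $R_{5\pi/6}L_{5\pi/3}R_{5\pi/6}$ satisfy (c) and have the data $p=(2,0)$, $\theta_0=\theta_f=0$. They persist under small changes of the terminal data. The four $CSC$ types also exist for all nearby data, because the distances between the centres are near $2$ and $2\sqrt2$. The data reached by at most two pieces form a null set. Outside that set the six paths are distinct.
\end{proof}

\section{Paths of Type $CSC$ in Space}

We now minimize length in $\R^3$, with the curvature bound scaled to $1$. A path is a $1$-Lipschitz unit tangent $\tau:[0,T]\to\mathbb S^2$. The vectors $\tau(0)$, $\tau(T)$ and $p=\int_0^T\tau\,dt$ are prescribed. Local optimality refers to~\eqref{dist}, with $\tau$ in place of $\theta$.

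Fix a path $C_\alpha S_\ell C_\gamma$ with $0<\alpha,\gamma<2\pi$ and $\ell>0$. Let $\lambda$ be the unit direction of its segment. Let $b_1,b_2$ be unit normals to the planes of its two arcs, and put $\cos\psi:=b_1\cdot b_2$. Define
\[
K:=\begin{pmatrix}1+\ell\cot(\alpha/2)&\cos\psi\\ \cos\psi&1+\ell\cot(\gamma/2)\end{pmatrix}.
\]
The eigenvalues of $K$ do not depend on the signs of $b_1$ and $b_2$.

Put $w:=1-\lambda\cdot\tau$. Then $w=0$ on the segment. On each arc $w=1-\cos s$, where $s$ is the arc length measured from the junction. For vector fields $v$ on $[0,T]$ let
\[
Q(v):=\int_0^T\bigl(w\,|\dot v|^2+(1-2w)\,|v|^2\bigr)\,dt\,,
\]
where the first term is omitted on the segment.

\begin{lemma}[Inequality on an Arc]\label{arc}
Let $0<\alpha<2\pi$ and $w(s)=1-\cos s$. Let $f\in L^2(0,\alpha)$ be locally absolutely continuous on $(0,\alpha]$, with $f(\alpha)=0$ and $\int_0^\alpha wf'^2\,ds<\infty$. Then
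\[
\int_0^\alpha\bigl(wf'^2+(1-2w)f^2\bigr)\,ds\ge\cot(\alpha/2)\Bigl(\int_0^\alpha f\,ds\Bigr)^2,
\]
with equality exactly for the multiples of $\sin(\alpha-s)$.
\end{lemma}

\begin{proof}
Let $F(s):=\int_0^sf$ and $B:=w'f^2-2fF+\cot(s/2)F^2$. We have $w''=1-w$, $w'^2=w(2-w)$, $\cot(s/2)=w'/w$ and $(w'/w)'=-1/w$. Expanding with these relations gives
\[
wf'^2+(1-2w)f^2=\frac{(wf'-w'f+F)^2}{w}+B'\,.
\]
Since $f\in L^2$, we have $F(s)^2=o(s)$ as $s\to0$, and $s_nf(s_n)^2\to0$ along some sequence $s_n\to0$. Hence $B(s_n)\to0$. Also $B(\alpha)=\cot(\alpha/2)F(\alpha)^2$. Integrating over $[s_n,\alpha]$ and letting $n\to\infty$ proves the inequality.

Equality means that $wF''-w'F'+F=0$ on $(0,\alpha)$. The solutions of this equation are spanned by $\sin s$ and $1-\cos s$. The condition $F'(\alpha)=0$ leaves exactly the stated functions $f$.
\end{proof}

\begin{theorem}[Local Optimality in Space]\label{space}
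Consider a path $C_\alpha S_\ell C_\gamma$ in $\R^3$ with curvature bound $1$, $0<\alpha,\gamma<2\pi$ and $\ell>0$. If $K$ is positive definite, the path is a strict local minimizer of length. If $K$ has a negative eigenvalue, the path is not a local minimizer.
\end{theorem}

\begin{proof}
\emph{Suppose that $K$ is positive definite.} The function $w\dot\tau$ is Lipschitz, and differentiation on each piece gives $\frac{d}{dt}(w\dot\tau)=(1-2w)\tau-\lambda$. So for Lipschitz $\xi$ with $\xi(0)=\xi(T)=0$,
\begin{equation}\label{expand}
Q(\tau+\xi)-Q(\tau)=2\lambda\cdot\int\xi+Q(\xi)\,.
\end{equation}
Here and below, integrals without limits are over $[0,T]$.

Assume that feasible paths $\tau_k\ne\tau$, of lengths $\rho_kT\le T$, converge to $\tau$. Put $\hat\tau_k(t):=\tau_k(\rho_kt)$ and $\xi_k:=\hat\tau_k-\tau$. Then
\[
\int\xi_k=(\rho_k^{-1}-1)\,p\,,\qquad g_k:=w\,\bigl(\rho_k^2-|d\hat\tau_k/dt|^2\bigr)\ge0\,.
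\]
Since $|\hat\tau_k|=|\tau|=1$ and $w|\dot\tau|^2=w$, the left-hand side of~\eqref{expand} for $\xi_k$ equals $-\int g_k-(1-\rho_k^2)\int w$. Using $\lambda\cdot p=T-\int w$, we obtain
\[
Q(\xi_k)+\int g_k+(1-\rho_k)\Bigl[(1+\rho_k)\int w+\frac{2}{\rho_k}\Bigl(T-\int w\Bigr)\Bigr]=0\,.
\]
The bracket tends to $2T$. So for large $k$,
\begin{equation}\label{basic}
Q(\xi_k)+\int g_k+T(1-\rho_k)\le0\,.
\end{equation}
Let $\varepsilon_k:=\|\xi_k\|_{L^2}$, so that $\varepsilon_k\to0$. We have $\varepsilon_k>0$, since otherwise \eqref{basic} would give $\rho_k=1$ and $\tau_k=\tau$. As $1-2w\ge-3$, \eqref{basic} implies
\begin{equation}\label{bounds}
\int w|\dot\xi_k|^2+\int g_k+T(1-\rho_k)\le3\varepsilon_k^2\,.
\end{equation}
Along a subsequence, $v_k:=\xi_k/\varepsilon_k$ converges weakly in $L^2$ to some $v$. On every compact interval in $\{w>0\}$ the convergence may be taken to be uniform and weak in $H^1$. In particular $v(0)=v(T)=0$.

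Write $Q=Q_1-Q_2$, where
\[
Q_1(v):=\int\bigl(w|\dot v|^2+\max\{1-2w,\tfrac12\}|v|^2\bigr)\,,\qquad Q_2(v):=\int\max\{2w-\tfrac12,0\}\,|v|^2\,.
\]
The form $Q_2$ involves only the set $\{w\ge1/4\}$, so $Q_2(v_k)\to Q_2(v)$. Also $Q_1(v)\le\liminf Q_1(v_k)$, and $\frac12\le Q_1(v_k)\le Q_2(v_k)$ by~\eqref{basic}. Therefore
\begin{equation}\label{limit}
v\ne0\,,\qquad Q(v)\le0\,.
\end{equation}

Next we pass to the limit in the identities
\[
\int\xi_k=(\rho_k^{-1}-1)p\,,\qquad2\tau\cdot\xi_k=-|\xi_k|^2\,,\qquad2w\,\dot\tau\cdot\dot\xi_k=-g_k-(1-\rho_k^2)w-w|\dot\xi_k|^2\,.
\]
By~\eqref{bounds} the right-hand sides are $O(\varepsilon_k^2)$, the last two in $L^1$. Dividing by $\varepsilon_k$ gives $\int v=0$, $\tau\cdot v=0$, and $\dot\tau\cdot\dot v=0$ on the arcs. On an arc $\ddot\tau=-\tau$, so $\dot\tau\cdot v$ is constant there. It vanishes at the outer end, hence throughout. Thus $v=f_ib_i$ on the $i$th arc, for a scalar function $f_i$.

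Let $x_i$ be the integral of $f_i$. The integral of $v$ over the segment is $-(x_1b_1+x_2b_2)$. Lemma~\ref{arc} and the Cauchy--Schwarz inequality give
\begin{equation}\label{reduced}
Q(v)\ge x_1^2\cot\frac\alpha2+x_2^2\cot\frac\gamma2+\frac{|x_1b_1+x_2b_2|^2}{\ell}=\frac{x^{\sf T}Kx}{\ell}\,.
\end{equation}
By~\eqref{limit}, $x=0$, and equality holds on each of the three pieces. So $v=0$ on the segment, and $f_1$ is a multiple of $\sin(\alpha-s)$ with integral zero. Since $1-\cos\alpha\ne0$, we get $f_1=0$, and likewise $f_2=0$. This contradicts~\eqref{limit}.

\emph{Suppose that $x^{\sf T}Kx<0$ for some $x$.} Define $v$ on the three pieces as
\[
\frac{x_1\sin(\alpha-s)}{1-\cos\alpha}\,b_1\,,\qquad-\frac{x_1b_1+x_2b_2}{\ell}\,,\qquad\frac{x_2\sin(\gamma-s)}{1-\cos\gamma}\,b_2\,.
\]
Then $\int v=0$, and \eqref{reduced} is an equality, so $Q(v)<0$.

Multiply $v$ by a smooth cutoff that vanishes within $\eta$ of the junctions, equals $1$ beyond $2\eta$, and has derivative $O(1/\eta)$. Since $w=O(\eta^2)$ where the cutoff varies, $Q(v)$ and $\int v$ change by $O(\eta)$. Fix a smooth function $\chi$ supported inside the segment with $\int\chi=1$, and subtract $\chi\int v$ from $v$. For small $\eta$ we obtain a smooth field $v\perp\lambda$ with $\int v=0$ and $Q(v)<0$. It vanishes at both ends and near the junctions, and it has the form $f_ib_i$ on the arcs.

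For small $\varepsilon$, $h\in\R$ and $y\in\lambda^\perp$ consider
\[
\tau_{\varepsilon,y}:=\frac{\tau+\varepsilon v+\chi y}{|\tau+\varepsilon v+\chi y|}\,.
\]
Reparameterize its two outer pieces to have unit speed on the sphere. Stretch its middle piece linearly onto an interval of length $\ell+h$. The result obeys the curvature bound and has the required end tangents. Its displacement $P$ is a smooth function of the parameters. Since $\dot\tau\cdot\dot v=0$ on the arcs and $\int v=0$,
\[
P=p+y+h\lambda+O(\varepsilon^2+|y|^2+h^2)\,.
\]
By the implicit function theorem, $P=p$ for some $y,h=O(\varepsilon^2)$.

The length $\tilde T$ of this feasible path satisfies
\[
\tilde T-\lambda\cdot p=\int_{\rm arcs}(1-\lambda\cdot\tau_{\varepsilon,y})\,|\dot\tau_{\varepsilon,y}|\,dt+\Bigl(1+\frac h\ell\Bigr)\int_{\rm segment}(1-\lambda\cdot\tau_{\varepsilon,y})\,dt\,.
\]
Up to errors $O(\varepsilon^3)$, on the $i$th arc we have
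\[
1-\lambda\cdot\tau_{\varepsilon,y}=w+\tfrac12\varepsilon^2(1-w)f_i^2\,,\qquad|\dot\tau_{\varepsilon,y}|=1+\tfrac12\varepsilon^2(\dot f_i^2-f_i^2)\,,
\]
and on the segment $1-\lambda\cdot\tau_{\varepsilon,y}=\frac12\varepsilon^2|v|^2$. Since $T-\lambda\cdot p=\int w$, it follows that
\[
\tilde T-T=\tfrac12\varepsilon^2Q(v)+O(\varepsilon^3)<0
\]
for small $\varepsilon\ne0$. These paths converge to $\tau$ as $\varepsilon\to0$.
\end{proof}

\section{Examples}

\noindent{\bf Example 1.} Example~2 of~\cite{Kaya} lists seven paths for the classical problem with $a=3$, $p=(0.4,0.4)$, $\theta_0=-\pi/3$ and $\theta_f=-\pi/6$. Three have type $CSC$ with angles less than $2\pi$, so they are strict local minimizers. The other four are shown below, with rounded values.
\begin{center}
\begin{tabular}{ccrrrl}
Type & $t_f$ & $\alpha$ & $\beta$ & $\gamma$ & Status\\ \hline
$RLR$ & $2.533$ & $298.3^\circ$ & $52.7^\circ$ & $84.4^\circ$ & not stationary\\
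$LRL$ & $2.882$ & $148.3^\circ$ & $52.7^\circ$ & $294.4^\circ$ & not stationary\\
$RLR$ & $3.401$ & $65.6^\circ$ & $307.3^\circ$ & $211.7^\circ$ & strict local minimizer\\
$LRL$ & $3.751$ & $275.6^\circ$ & $307.3^\circ$ & $61.7^\circ$ & strict local minimizer
\end{tabular}
\end{center}
Here it is the two longer $CCC$ paths that are locally optimal.

\medskip
\noindent{\bf Example 2 (Degenerate Cases).} The paths
\[
L_1R_{2\pi}L_1\,,\qquad L_1S_\ell R_{2\pi}L_1\,,\qquad L_1S_\ell R_{2\pi}S_\ell L_1
\]
are all stationary, with the same weight. For every $\ell>0$ the first and third are locally optimal, and the second is not. The boundary cases of (b) and (c) also differ from each other. The path $L_{2\pi}R_{2\pi}$ is locally optimal, whereas $L_\beta R_\beta L_\gamma$ never is.

\medskip
\noindent{\bf Example 3 (Paths in Space).} If $\alpha,\gamma<\pi$, both diagonal entries of $K$ exceed $1$, and the path is a strict local minimizer for all $\ell>0$ and all $\psi$. If $\alpha=\gamma=3\pi/2$, the eigenvalues of $K$ are $1-\ell\pm\cos\psi$. The path is then locally optimal for $\ell<1-|\cos\psi|$, and is not for $\ell>1-|\cos\psi|$. In particular the planar members of this family, which are all strict local minimizers in their plane, can always be shortened by leaving it.

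\section{Conclusion and Further Work}

Theorem~\ref{main} answers the question on local optimality raised in~\cite{Kaya} for every planar path, and does so for all costs and curvature bounds that satisfy the hypotheses of Section~2. The explicit radii do not depend on the cost, on the curvature bounds or on the length of the segment.

The result in space is partial. Theorem~\ref{space} does not decide the case in which $K$ is singular and positive semidefinite, and we have not treated spatial $CCC$ paths or helicoidal arcs. A classification on curved surfaces would need a different method, because there the endpoint is no longer a linear function of the occupation measure of the heading.

\end{document}
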